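# Preconditioning the Regularized Risk with a Small Random Submatrix

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to speed up distributed regularized risk minimization is to keep $k$ random examples on one processor. This brings the number of passes over the data down to about $\sqrt{\kappa/k}$, where $\kappa$ is the condition number, and costs $kd$ numbers of storage in dimension $d$. We prove that a few random $k\times k$ submatrices of the data give the same rate, for every smooth convex loss and every strongly convex separable regularizer. The rest of the data may be partitioned and ordered arbitrarily. Thus $S$ numbers of extra memory give $\tilde O(1+\sqrt\kappa/S^{1/4})$ passes, and a ring of processors needs only polylogarithmically many epochs on any partition once $d\ge\kappa^2$. A recursive version attains linear speedup over accelerated stochastic methods on dense square data. We prove a matching lower bound for zero-respecting methods, and show that every algorithm needs about $\kappa^2$ bits to finish in polylogarithmically many rounds.

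## 1 Introduction

Training a linear predictor on examples $x_1,\dots,x_m\in\mathbb R^d$ usually means solving

$$\min_w\; P(w):=\lambda\sum_{j=1}^d\phi_j(w_j)+\frac1m\sum_{i=1}^m\ell_i(\langle w,x_i\rangle). \tag{1}$$

We assume that each loss $\ell_i$ is convex with a $(1/\gamma)$-Lipschitz derivative, and that each $\phi_j$ is closed, proper and 1-strongly convex. This covers ridge regression, logistic regression and the elastic net. SVMs and the LASSO are covered after smoothing. Let $X$ be the $m\times d$ matrix with rows $x_i^\top$. The *condition number* is any $\kappa\ge1$ with

$$\kappa\ \ge\ \|X\|_F^2/(m\lambda\gamma).$$

The notation $\tilde O$ hides powers of the logarithms of $m$, $d$, $\kappa$, the inverse relative accuracy and the inverse failure probability.

Accelerated stochastic methods solve (1) with the work of $\tilde O(1+\sqrt{\kappa/m})$ passes [1], but they need sequential updates and random access to the whole dataset. Accelerated batch methods work with any partition and any order of the data, but they need $\tilde O(\sqrt\kappa)$ passes [16]. Matsushima, Yun, Zhang and Vishwanathan [14] sought the advantages of both. Their algorithm, DSO, treats (1) as a saddle-point problem with one term per entry of $X$, and rotates blocks of $w$ around a ring of processors. Their guarantee holds for every partition. However, its rate of $1/\sqrt T$ after $T$ epochs is no better than that of a batch subgradient method.

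Later work recovered part of the stochastic advantage by *statistical preconditioning*. One processor keeps $k$ random examples and optimizes over them between passes, and $\tilde O(1+\sqrt{\kappa/k})$ passes then suffice [11, 13]. Unfortunately, these examples take up to $kd$ numbers. With memory and communication on the order of one parameter vector, the method gains nothing in the worst case.

We show that almost all of those $kd$ numbers are unnecessary. The saddle-point problem is symmetric in examples and features, so both can be sampled. We call the resulting submatrix a *tile*. Our contributions are:

- Logarithmically many $k\times k$ tiles, drawn once, give $\tilde O(1+\sqrt{\kappa/k})$ passes (Theorem 1). No assumption is made on correlations in the data, its order or its partition.
- In the communication model of DSO, $\tilde O(1+(\kappa^2/d)^{1/5})$ epochs suffice on every partition when $\kappa\le d^3$ (Corollary 2). For Lipschitz losses, the error after $T\le d$ epochs is $\tilde O(T^{-5/4}d^{-1/4})$.
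- On dense square data, nested tiles give linear speedup over accelerated stochastic methods. With $p$ processors they use about $p^{1/3}$ synchronizations per serial pass (Theorem 3).
- The rate $\sqrt{\kappa/k}$ is optimal for zero-respecting methods when $k\ge\kappa^{1/3}$ (Theorem 4). The threshold $\kappa^2$ for polylogarithmically many rounds holds for all algorithms (Theorem 5).

## 2 Reformulating the Saddle-Point Problem

As in [14], problem (1) is equivalent to finding the saddle point of

$$f(w,\alpha)=\lambda\sum_j\phi_j(w_j)-\frac1m\sum_i\alpha_i\langle w,x_i\rangle-\frac1m\sum_i\ell_i^\star(-\alpha_i).$$

We measure accuracy by $\operatorname{gap}(w,\alpha)=\max_{\alpha'}f(w,\alpha')-\min_{w'}f(w',\alpha)$, which bounds $P(w)-\min P$. We assume that the gap at the origin is finite and denote it by $G_0$.

Let $V$ be the disjoint union of the examples and the features, and let $N=m+d$. Put $A=X/\sqrt{m\lambda\gamma}$ and

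$$z_j=\sqrt\lambda\,w_j,\qquad z_i=\sqrt{\gamma/m}\,\alpha_i,\qquad \psi_j(z_j)=\lambda\phi_j(w_j),\qquad \psi_i(z_i)=\tfrac1m\ell_i^\star(-\alpha_i).$$

Define a skew-symmetric matrix $M$ on $V$ by $M_{ji}=-M_{ij}=A_{ij}$, with all other entries zero. Every $\psi_v$ is 1-strongly convex, so $g_v=(\psi_v^\star)'$ is nondecreasing and 1-Lipschitz. Write $\psi(z)=\sum_v\psi_v(z_v)$ and apply $g$ coordinatewise. The saddle point and the gap satisfy

$$z^*=g(Mz^*),\qquad \operatorname{gap}(z)=\psi(z)+\psi^\star(Mz). \tag{2}$$

Our subproblems have the same form, so we give it a name. A *system* on at most $N$ indices consists of a skew-symmetric matrix $M$, closed proper 1-strongly convex functions $\psi_v$, and positive *weights* $c_v\ge\|Me_v\|^2$. Its *mass* is $\sum_vc_v$. The operator $\partial\psi-M$ is maximal and strongly monotone, so $z=g(Mz)$ has exactly one solution.

Zero rows and columns of $X$ decouple and can be removed. Problem (1) is then a system of mass at most $2\kappa$.

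### 2.1 Tile Steps

Set $\delta=1/(256+2\ln N)$. Consider a system of mass at most $\delta^2k$, where $k\ge2$. Put $\pi_v=c_v/\delta$, draw independent counts $s_v\sim\text{Poisson}(\pi_v)$, and define

$$W=\operatorname{diag}(s_v/\pi_v),\qquad \tilde M_{uv}=M_{uv}\,\mathbf 1[M_{uv}^2\le\delta\pi_u\pi_v],\qquad \beta_v=\frac1{\pi_v}\sum_uW_u\tilde M_{uv}^2 .$$

The *tile* is the submatrix of $\tilde M$ on $I=\{v:s_v>0\}$. It is *good* if $\sum_vs_v\le k$ and $\beta_v\le1$ for every index $v$. None of this depends on $\psi$.

A *tile step* from a point $z$ returns $z^+=z$ if the tile is not good. Otherwise it approximately solves

$$y_v=g_v\big((Mz)_v+(\tilde MWy)_v\big)-z_v,\qquad v\in I. \tag{3}$$

It then extends the approximate solution $\hat y$ to all examples and features:

$$z^+=g(Mz+\tilde MW\hat y). \tag{4}$$

In the variables $\sqrt{W_v}\,y_v$, equation (3) is again a system. Its matrix is $W^{1/2}\tilde MW^{1/2}$, whose squared column norms are $s_v\beta_v\le s_v$. We give it the weights $s_v$, so it has at most $k$ indices and mass at most $k$.

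Write $\|y\|_W^2=y^\top Wy$. We call a randomized solver for (3) *accurate* if $\mathbb E\|\hat y-y\|_W^2\le\|y\|_W^2/k$. Appendix A gives one that runs in time $O(k^2\log k)$.

Our main technical result, Lemma 8, says that a tile step halves the root mean square distance to $z^*$. This holds although the tile may contain a vanishing fraction of the rows and columns, and although $\|M\|$ may be as large as $\sqrt k$ up to logarithms.

## 3 Parallelization

A *pass* reads each non-zero entry of $X$ once, in any order, and updates counters attached to its row and its column. One epoch of DSO has this form. A tile step needs two passes, one for each product in (4).

To reduce the mass of the system we use the proximal point method [18]. For $h\in(0,1]$ and a center $\bar z$, the *proximal system* has

$$\text{matrix } hM,\qquad \text{functions } h\psi_v+\tfrac{1-h}2(\,\cdot-\bar z_v)^2,\qquad \text{weights } h^2c_v. \tag{5}$$

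Its matrix and weights do not depend on $\bar z$, so one set of tiles serves every center. For a target gap $\epsilon\in(0,G_0]$ and a failure probability $\zeta\in(0,1)$, set

$$h=\min\Big\{1,\delta\sqrt{\tfrac k{2\kappa}}\Big\},\qquad \xi=\tfrac1{2\kappa}\sqrt{\tfrac\epsilon{G_0}},\qquad \Delta=h\xi\sqrt{\tfrac{G_0}{2N}},$$

$$T_0=\Big\lceil\tfrac1h\ln\tfrac2\xi\Big\rceil,\qquad L=\Big\lceil\log_2\tfrac{6NT_0}{h\xi\zeta}\Big\rceil .$$

**Algorithm 1: Tile-preconditioned optimization of (2)**

1. Draw $L$ independent tiles for the matrix $hM$ with weights $h^2c_v$. Store the good ones on one processor.
2. Set $z\leftarrow0$.
3. For $t=1,\dots,T_0$:
   - Form the proximal system (5) with center $\bar z=z$.
   - Update $z$ by $L$ tile steps on this system, one with each tile.
   - Draw $\theta_t$ uniformly from $[0,1)$, and set $z_v\leftarrow\Delta\lfloor z_v/\Delta+\theta_t\rfloor$ for all $v$.
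4. Return $g(Mz)$.

The data never move after the tiles have been copied. If the weights are uniform bounds on the squared row norms and column norms, then the positions of the tiles do not depend on the data. In that case the tiles also inherit sparsity: if $X$ has $|\Omega|$ non-zeros, a tile contains at most $k^2|\Omega|/(md)$ of them in expectation.

### 3.1 Convergence Analysis

There are two difficulties. First, strong monotonicity controls the error of (3) only on the sampled indices. We transfer this control to the other indices by adding them to the sample one at a time.

Second, reusing the tiles makes the iterates depend on them. The rounding in step 3 removes this dependence with high probability, following Saks and Zhou [20] and Jin et al. [11].

**Theorem 1.** *Let $k\ge2$ and $\Lambda=\ln\frac{2N\kappa G_0}{\epsilon\zeta}$. With probability at least $1-\zeta$, Algorithm 1 returns a point with gap at most $\epsilon$. It makes*

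$$O\big((1+\sqrt{\kappa/k})\,\Lambda^3\big)$$

*passes, stores $O((N+k^2)\Lambda)$ numbers, and performs $\tilde O(N+k^2\log k)$ further operations per pass.*

**Proof:** See Appendix B, which also contains the proofs of the remaining results.

For the next statement, an *epoch* on a ring of $p\le d$ processors consists of $p$ steps, as in DSO. In each step every processor sends $O(d/p)$ numbers to its neighbor.

**Corollary 2.** *The guarantee of Theorem 1 can be attained as follows.*

*(a) If the entries of $X$ are streamed in arbitrary order, then for every $S\ge1$, memory $\tilde O(m+d+S)$ and $\tilde O(1+\sqrt\kappa/S^{1/4})$ passes suffice.*

*(b) If the examples are partitioned arbitrarily on a ring, then $\tilde O(1+\sqrt\kappa/d^{1/4})$ epochs suffice. One processor stores $\tilde O(d)$ extra numbers.*

*(c) If, in addition, $\kappa\le d^3$ and that processor may keep everything it receives, then $\tilde O(1+(\kappa^2/d)^{1/5})$ epochs suffice.*

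Consider bounded examples and the common choice $\lambda=1/\sqrt m$, so that $\kappa=O(\sqrt m)$. By (a), polylogarithmically many passes in adversarial order suffice with nearly linear memory. By (b), polylogarithmically many epochs suffice on any partition whenever $d\ge m$. The bound for accelerated gradient descent is $m^{1/4}$ in both cases.

Non-smooth problems reduce to this setting. Suppose the losses are 1-Lipschitz, the $\phi_j$ are merely convex, $\|x_i\|\le1$, and (1) has a minimizer of norm at most 1. Replace each loss by its Moreau envelope with parameter $\epsilon$, and add $\frac\epsilon2\|w\|^2$. The new problem has $\kappa=\epsilon^{-2}$, and its $\epsilon$-solutions are $2\epsilon$-solutions of (1). After $T$ epochs, part (b) therefore gives suboptimality $\tilde O(T^{-1}d^{-1/4})$. Part (c) gives $\tilde O(T^{-5/4}d^{-1/4})$ for $T\le d$.

### 3.2 Scaling

Suppose each of $p$ processors has room for $O(md/p)$ entries. Tiles of that total size give $\tilde O(1+\sqrt\kappa\,(p/md)^{1/4})$ passes. Filling the same memory with complete examples gives $\tilde O(1+\sqrt{\kappa p/m})$, so tiles are better as soon as $d\gg m/p$.

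These passes still cost more total work than a serial stochastic method. The excess can be removed by recursion, because (3) is itself a system. We use the bulk synchronous cost model described in Appendix A.

**Theorem 3.** *Fix $\nu\in(0,1/4]$. Let $m,d,p\le n$ and $E=1+\sqrt{\kappa/n}$. After the data are placed once, with $\tilde O(n^2/p)$ numbers per processor, the guarantee of Theorem 1 can be attained with*

$$\text{time }\tilde O(En^2/p),\qquad \text{communication }\tilde O(En/p^{1/3}),\qquad \tilde O(Ep^{1/3+\nu})\text{ rounds}.$$

*The hidden powers of logarithms depend on $\nu$.*

On dense $n\times n$ data, accelerated serial methods take time $\tilde O(En^2)$, so the speedup is linear up to logarithms. For comparison, a single epoch of DSO takes time $n^2/p$, communication $n$ and $p$ rounds.

### 3.3 Lower Bounds

Our first lower bound concerns methods that create non-zero coordinates only through non-zero entries of $X$, in the spirit of [2, 5, 13].

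A *footprint* is a set of positions in $X$ that a processor can use without communicating. It has *width* $k$ if it has at most $k^2$ positions, or lies in $k$ rows, or lies in $k$ columns. Fix $Q$ footprints, possibly at random but independently of the data.

View the non-zero entries of $X$ as the edges of a graph on $V$, and let $Z_0=\{v:g_v(0)\ne0\}$. To obtain $Z_t$ from $Z_{t-1}$, first add all neighbors. Then add every vertex reachable from this enlarged set by a path within a single footprint.

A method is *zero-respecting* if its output after $T$ rounds vanishes outside $Z_T$. Each round thus allows one full pass and unlimited local optimization. Algorithm 1 with uniform weights is such a method, with $O(1)$ rounds per tile step.

**Theorem 4.** *Let $k\ge1$ and $m,d\ge\lceil8\max(k,\kappa^{1/3})\rceil$. Consider ridge regression problems in which $A$ has squared row norms at most $\kappa/m$ and squared column norms at most $\kappa/d$. Suppose a zero-respecting method with $Q$ footprints of width $k$ reaches $P(w)-\min P\le G_0/\kappa$ in $T$ rounds, with probability at least $1/2$ on each such problem. Then*

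$$T+1=\Omega\left(\frac{\min(\sqrt{\kappa/k},\ \kappa^{1/3})}{\log(2Q\kappa)}\right).$$

For $k\ge\kappa^{1/3}$ this matches Theorem 1. In this model a $k\times k$ tile is as useful as $k$ complete examples or $k$ complete features, and no other set of $k^2$ positions does better.

The theorem also explains the exponent in Theorem 3. Suppose a method spreads non-zeros only through the entries it reads, reads them in a data-independent order, and uses time $\tau$ and $R$ rounds. Cutting up its long rounds gives at most $2R$ rounds with footprints of size $\lceil\tau/R\rceil$. Within the range of Theorem 4, either $R=\tilde\Omega(\kappa^{1/3})$ or $R^3\tau=\tilde\Omega(\kappa^2)$. For $\kappa\ge n$ and $\tau=\tilde O(En^2/p)$, the second alternative reads $R=\tilde\Omega(Ep^{1/3})$.

Our second lower bound places no restriction on the algorithm.

**Theorem 5.** *Let $m,d\ge\kappa$, and let the examples be divided between two processors. They have shared randomness and unlimited computation. They exchange fixed-length messages for $T\ge1$ rounds, with $C$ bits in total, and then one of them outputs $w$. Suppose $P(w)-\min P\le G_0/\kappa$ with probability at least $1/2$, for every partition of every ridge regression problem with condition number $\kappa$. Then $C+1=\Omega(\kappa^2/T^{10})$.*

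A streaming algorithm with $T$ passes and $S$ bits of memory yields a protocol with $2T$ rounds and $2TS$ bits. So polylogarithmically many passes require $\tilde\Omega(\kappa^2)$ bits of memory. Counting a number as $\tilde O(1)$ bits, polylogarithmically many epochs require $d=\tilde\Omega(\kappa^2)$, already on two processors. These are the thresholds reached in Corollary 2.

## 4 Related Work

Statistical preconditioning was developed in DANE [21], DiSCO [24] and SPAG [10]. Lee et al. [13] obtained $\tilde O(1+\sqrt{\kappa p/m})$ rounds for randomly partitioned finite sums, with a matching lower bound for a class of first-order methods. The result closest to ours is by Jin et al. [11], who showed that $\tilde O(k)$ reused examples and $\tilde O(1+\sqrt{\kappa/k})$ full gradients suffice. All of these methods keep complete examples.

Sending $k$ examples around the ring takes about $k$ epochs, so [11] gives $\tilde O(\kappa^{1/3})$ epochs on arbitrary partitions. Karmarkar et al. [12] reach the corresponding rate $\epsilon^{-2/3}$ for matrix games using only matrix-vector products, which is optimal for deterministic algorithms in that model. Our algorithm also reads individual entries.

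The table compares the best worst-case bounds we know of for general losses on dense $n\times n$ data, omitting logarithms.

| Setting | Earlier bound | This paper |
|---|---|---|
| Passes in any order, memory $n\le S\le n^2$ | $\sqrt{\kappa n/S}$ [11] | $\sqrt\kappa/S^{1/4}$ |
| Epochs on any partition, extra memory $n$ | $\sqrt\kappa$ [16] | $\sqrt\kappa/n^{1/4}$ |
| Epochs on any partition, $\kappa\le n^3$ | $\kappa^{1/3}$ [11] | $(\kappa^2/n)^{1/5}$ |
| Rounds with $n^2/p$ entries per processor | $p^{1/2}\sqrt{\kappa/n}$ [13] | $p^{1/4}\sqrt{\kappa/n}$ |

Sampling both sides of a matrix is an old idea in linear algebra [8]. For quadratic objectives it appears in iterative primal-dual sketching [22], in FALKON [19], and in multi-level sketched preconditioning [7]. The last of these already attains an iteration count of the form $\sqrt{\kappa/k}$. Those analyses rely on approximating a fixed Hessian spectrally. Our losses need not be twice differentiable, and (4) can be viewed as a nonlinear Nyström extension. The add-one argument in Lemma 8 is a form of algorithmic stability [4].

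Variance-reduced methods for saddle-point problems sample rows and columns [3], single entries [6], or blocks [23]. They use each sample for a gradient step, whereas we solve a whole problem on it. The centering at $z$ in (3) is the variance reduction of [9], and our local solver is that of [3].

Theorem 4 adapts the chain constructions of [2, 13, 16]. Theorem 5 follows the round-by-round pattern of pointer-chasing lower bounds [17].

## 5 Discussion and Conclusion

We showed that the double separability identified in [14] reduces the cost of statistical preconditioning from $kd$ numbers to about $k^2$. The guarantee holds for arbitrary partitions and orders, as the guarantee of DSO does.

Several questions remain open. The tradeoff is tight only among zero-respecting methods. For general two-party protocols, our tiles take about $\kappa^2/T^4$ numbers, while Theorem 5 requires only $\kappa^2/T^{10}$ bits. Theorem 3 uses dense operation counts, and a version that scales with the number of non-zeros would be useful. Finally, our upper bounds assume exact arithmetic, and we have neither optimized the constants nor tested the method experimentally.

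## Appendix A: Cost Model and Implementation Details

Upper bounds count real numbers and arithmetic operations. We assume that each $\psi_v$ is described by $O(1)$ numbers, such as a label. We also assume that minimizing $\psi_v(t)+at^2+bt$ over $t\in\mathbb R$ takes $O(1)$ time for $a\ge0$. Both properties pass to the systems (3) and (5).

In the bulk synchronous model, a round consists of local computation followed by point-to-point messages. Time is the sum over rounds of the largest number of operations performed by a processor. Communication is the sum over rounds of the largest number of values sent or received by a processor.

The local solver is due to [3]. We include the short analysis.

**Lemma 6.** *For a system with at most $k$ indices and mass at most $k$, one can compute $z$ with $\mathbb E\|z-z^*\|^2\le\|z^*\|^2/k$ in time $O(k^2\log k)$.*

*Proof.* Let $\eta=1/(8k)$ and $q_v=c_v/\sum_uc_u$. Given a snapshot $\tilde z$, start from $z=\tilde z$ and repeat the update

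$$z\leftarrow\operatorname{prox}_{\eta\psi}(z+\eta u),\qquad u=M\tilde z+Me_v(z_v-\tilde z_v)/q_v,\qquad v\sim q.$$

Write $a=\|z-z^*\|^2$ and $\tilde a=\|\tilde z-z^*\|^2$. We have $\mathbb Eu=Mz$ and

$$\mathbb E\|u-Mz^*\|^2\le ka+k\|z-\tilde z\|^2\le3ka+2k\tilde a.$$

The proximal map is $(1+\eta)^{-1}$-Lipschitz and sends $z^*+\eta Mz^*$ to $z^*$. Also $\langle z-z^*,M(z-z^*)\rangle=0$. Hence the next value of $a$ satisfies

$$\mathbb Ea^+\le\frac{a+\eta^2(3ka+2k\tilde a)}{(1+\eta)^2}\le\frac{a+\eta\tilde a/4}{1+\eta}.$$

After $\lceil16k\rceil$ updates, which cost $O(k^2)$ in total, we have $\mathbb Ea\le\tilde a/4+\tilde a/4$. Run $\lceil\log_2k\rceil$ such stages starting from the origin. ∎

## Appendix B: Proofs

### B.1 Upper Bounds

We begin with a stability property of systems.

**Lemma 7.** *Let $M$ be skew-symmetric, let $W$ be diagonal and nonnegative, and let each $g_v$ be nondecreasing and 1-Lipschitz. If $y=g(MWy+b)$ and $y'=g(MWy'+b')$, then $\|y-y'\|_W\le\|b-b'\|_W$.*

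*Proof.* Each $g_v$ satisfies $(g_v(t)-g_v(t'))^2\le(g_v(t)-g_v(t'))(t-t')$. Put $e=y-y'$, multiply by $W_v$, and sum over $v$:

$$\|e\|_W^2\le e^\top WMWe+e^\top W(b-b').$$

The first term vanishes by skew-symmetry. Apply Cauchy–Schwarz to the second. ∎

The next lemma is the core of the analysis.

**Lemma 8.** *Fix a system of mass at most $\delta^2k$ and a point $z$. A tile step with a fresh tile and an accurate solver satisfies $\mathbb E\|z^+-z^*\|^2\le\frac14\|z-z^*\|^2$.*

*Proof.* Replacing $g$ by $u\mapsto g(Mz+u)-z$, we may assume $z=0$. Write $x=z^*$, so that $x=g(Mx)$.

For any counts $s$, good or not, let $y=y(s)$ solve $y=g(\tilde MWy)$ on all indices. On $I$ this is the solution of (3), and the equation then determines the other coordinates.

*Step 1: the tile is rarely bad.* Since $\sum_v\pi_v\le\delta k$, Markov's inequality gives $\Pr(\sum_vs_v>k)\le\delta$.

Next, $\beta_v/\delta=\sum_us_ut_u$, where $t_u=\tilde M_{uv}^2/(\delta\pi_u\pi_v)$. We have $t_u\in[0,1]$ and $\sum_u\pi_ut_u\le1$. Therefore

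$$\mathbb E\beta_v\le\delta,\qquad \mathbb Ee^{\beta_v/\delta}=\exp\Big(\sum_u\pi_u(e^{t_u}-1)\Big)\le e^2.$$

So $\Pr(\max_v\beta_v>1)\le Ne^{2-1/\delta}\le\delta$. The tile is bad with probability at most $2\delta$.

*Step 2: the deleted entries have small norm.* By definition, $|M_{uv}-\tilde M_{uv}|\le M_{uv}^2/\sqrt{\delta\pi_u\pi_v}$. Hence

$$\sum_u|M_{uv}-\tilde M_{uv}|\sqrt{\pi_u}\le\frac{c_v}{\sqrt{\delta\pi_v}}=\sqrt\delta\,\sqrt{\pi_v}.$$

The Schur test gives $\|M-\tilde M\|\le\sqrt\delta$.

*Step 3: the error on the sample.* We can write $x=g(\tilde MWx+b)$, where

$$b=(M-\tilde M)x+\tilde M(x-Wx).$$

The $W_u$ are independent, with mean 1 and variance $1/\pi_u$. Since $\tilde M_{vv}=0$, the coordinate $b_v$ is independent of $W_v$. Lemma 7 now gives

$$\mathbb E\|y-x\|_W^2\le\mathbb E\|b\|_W^2=\mathbb E\|b\|^2\le\delta\|x\|^2+\sum_u\frac{c_ux_u^2}{\pi_u}=2\delta\|x\|^2. \tag{6}$$

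*Step 4: the error on all indices.* Let $y^v=y(s+e_v)$ be the solution after one more copy of $v$ is added to the sample. A Poisson variable satisfies $\mathbb E[s_vF(s)]=\pi_v\mathbb EF(s+e_v)$ for every $F\ge0$. So (6) implies

$$\sum_v\mathbb E(y^v_v-x_v)^2=\mathbb E\|y-x\|_W^2\le2\delta\|x\|^2. \tag{7}$$

We compare $y^v_v$ with $y_v$. In terms of the original $W$,

$$y^v=g\big(\tilde MWy^v+\tilde Me_v\,y^v_v/\pi_v\big).$$

Lemma 7 gives $\|y^v-y\|_W\le\|\tilde Me_v\|_W\,|y^v_v|/\pi_v$. Using $\tilde M_{vv}=0$ and $\|\tilde Me_v\|_W^2=\pi_v\beta_v$, we obtain

$$|y^v_v-y_v|\le\big|(\tilde MW(y^v-y))_v\big|\le\|\tilde Me_v\|_W\,\|y^v-y\|_W\le\beta_v|y^v_v|.$$

When the tile is good, $\beta_v\le1$, and so

$$|y_v-x_v|\le2|y^v_v-x_v|+\sqrt{\beta_v}\,|x_v|.$$

By (7), the bound $\mathbb E\beta_v\le\delta$ and Minkowski's inequality,

$$\big(\mathbb E\,\mathbf 1_{\rm good}\|y-x\|^2\big)^{1/2}\le(2\sqrt2+1)\sqrt\delta\,\|x\|.$$

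*Step 5: the error of the solver.* For a good tile, Cauchy–Schwarz gives

$$\|z^+-y\|^2\le\sum_v\pi_v\beta_v\,\|\hat y-y\|_W^2\le\delta k\,\|\hat y-y\|_W^2.$$

By accuracy, (6) and $\mathbb E\|x\|_W^2=\|x\|^2$,

$$\mathbb E\,\mathbf 1_{\rm good}\|z^+-y\|^2\le\delta\,\mathbb E\|y\|_W^2\le4\delta\|x\|^2.$$

For a bad tile the error is $\|x\|$. Adding the contributions of Steps 1, 4 and 5,

$$\big(\mathbb E\|z^+-x\|^2\big)^{1/2}\le(\sqrt2+2\sqrt2+1+2)\sqrt\delta\,\|x\|\le8\sqrt\delta\,\|x\|\le\tfrac12\|x\|.\qquad∎$$

We also need to convert distances into gaps.

**Lemma 9.** *For the system (2) and every $z$,*

$$\tfrac12\|z-z^*\|^2\le\operatorname{gap}(z),\qquad \operatorname{gap}(g(Mz))\le2\kappa^2\|z-z^*\|^2.$$

*Proof.* For the first bound, add the inequalities

$$\psi^\star(Mz)\ge\langle Mz,z^*\rangle-\psi(z^*),\qquad \psi(z)\ge\psi(z^*)+\langle Mz^*,z-z^*\rangle+\tfrac12\|z-z^*\|^2.$$

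The inner products cancel by skew-symmetry.

For the second, put $\hat z=g(Mz)=\nabla\psi^\star(Mz)$. Then $\psi(\hat z)=\langle\hat z,Mz\rangle-\psi^\star(Mz)$ and $\langle\hat z,M\hat z\rangle=0$. Since $\psi^\star$ is 1-smooth,

$$\operatorname{gap}(\hat z)=\psi^\star(M\hat z)-\psi^\star(Mz)-\langle\hat z,M\hat z-Mz\rangle\le\tfrac12\|M(\hat z-z)\|^2.$$

Finally, $\|M\|=\|A\|\le\sqrt\kappa$ and $\|\hat z-z\|\le(1+\sqrt\kappa)\|z-z^*\|$. ∎

**Proof of Theorem 1.** Let $\mathcal R(\bar z)$ be the solution of (5). Then $\mathcal R(z^*)=z^*$. The center enters (5) only through the linear term $-(1-h)\langle\bar z,z\rangle$. So Lemma 7, with $W$ the identity, gives

$$\|\mathcal R(\bar z)-z^*\|\le(1-h)\|\bar z-z^*\|. \tag{8}$$

Put $B=\sqrt{2G_0}$. Then $\|z^*\|\le B$ by Lemma 9, and $\Delta\sqrt N=h\xi B/2$.

Let $\mathcal Q_t$ be the rounding map in iteration $t$. It moves a point by at most $\Delta\sqrt N$. For fixed $u$ and $u'$,

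$$\Pr\big(\mathcal Q_t(u)\ne\mathcal Q_t(u')\big)\le\|u-u'\|_1/\Delta.$$

Define an ideal sequence by $\bar z^0=0$ and $\bar z^t=\mathcal Q_t(\mathcal R(\bar z^{t-1}))$. By (8),

$$\|\bar z^t-z^*\|\le(1-h)^tB+\xi B/2.$$

In particular, $\|\bar z^{T_0}-z^*\|\le\xi B$, and $\|\bar z^t-\mathcal R(\bar z^t)\|\le3B$ for all $t$.

Let $\mathcal A_t(\bar z)$ be the result of the $L$ tile steps of iteration $t$, run with center and starting point $\bar z$. The point $\bar z^{t-1}$ depends only on $\theta_1,\dots,\theta_{t-1}$. It is therefore independent of the tiles and of the solver's randomness. The system (5) has mass at most $2h^2\kappa\le\delta^2k$, so $L$ applications of Lemma 8 give

$$\mathbb E\|\mathcal A_t(\bar z^{t-1})-\mathcal R(\bar z^{t-1})\|\le3B\,2^{-L}.$$

The shift $\theta_t$ is independent of both points. Hence

$$\Pr\big(\mathcal Q_t(\mathcal A_t(\bar z^{t-1}))\ne\bar z^t\big)\le\frac{3B\sqrt N\,2^{-L}}\Delta=\frac{6N\,2^{-L}}{h\xi}\le\frac\zeta{T_0}.$$

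With probability at least $1-\zeta$, none of these $T_0$ events occurs. By induction, the algorithm then follows the ideal sequence exactly. Lemma 9 bounds its final gap by $2\kappa^2\xi^2B^2=\epsilon$.

It remains to count the costs. One pass computes the weights. A second copies the tiles and computes all $\beta_v$, using $O(L)$ counters per index. The rest of the algorithm makes at most $2LT_0+1$ passes, where $L=O(\Lambda)$ and $T_0=O((1+\sqrt{\kappa/k})\Lambda^2)$. Each tile takes $O(N+k^2)$ numbers, and Lemma 6 bounds the local work. ∎

This proof works with any accurate solver. It also allows the solver's random choices to be reused in every iteration $t$.

**Proof of Corollary 2.** For (a), take $k=2\sqrt S$.

On the ring, the variables of an example stay with its processor, while the variables and counters of the features rotate. A pass therefore takes $\tilde O(1)$ epochs. Each link carries order $d$ numbers per epoch, so copying the tiles to one processor takes $\tilde O(1+k^2/d)$ epochs. A tile step sends $O(k)$ numbers to that processor and back, which takes $O(1)$ epochs when $k=O(d)$. The total is

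$$\tilde O\big(1+k^2/d+\sqrt{\kappa/k}\big)$$

epochs. Take $k=2\sqrt d$ for (b), and $k=2(d^2\kappa)^{1/5}$ for (c). ∎

**Proof of Theorem 3.** We may assume that $n$ is large in terms of $\nu$, since otherwise Theorem 1 suffices. Put

$$\mu=\nu/2,\qquad r=(\ln n)^{4/\mu},\qquad a_l=r^{-l},\qquad k_l=a_ln.$$

Let $q\ge1$ be the least integer with $a_q^{1/2-\mu}\le p^{-1/3}$. Then $a_q\ge r^{-1}p^{-2/(3-6\mu)}\ge r^{-1}n^{-8/9}$. Hence $k_q\ge2$ and $q=O(\log n)$.

*The recursion.* Run Algorithm 1 with $k=k_1$. A system at level $l\ge1$ has at most $k_l$ indices and mass at most $k_l$. At level $q$, one processor solves it by Lemma 6.

At a level $l<q$, start from the origin and take $\lceil h^{-1}\ln k_l\rceil$ proximal steps with $h=\delta/\sqrt r$. The proximal systems have mass at most $\delta^2k_{l+1}$. Approximate each proximal step by $\lceil\log_2(4/h)\rceil$ tile steps started at its center. These steps use fresh tiles of size $k_{l+1}$, which are solved recursively.

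Assume that the solver at level $l+1$ is accurate. By Lemma 8 and (8), a proximal step from $z$ is computed with root mean square error at most $\frac h2\|z-z^*\|$. It therefore multiplies the mean squared distance to $z^*$ by at most $(1-h/2)^2\le e^{-h}$. So the solver at level $l$ is accurate as well. By the choice of $r$, it makes at most $r^{1/2+\mu}$ tile steps.

Draw the whole tree of tiles for one outer iteration of Algorithm 1 in advance, and reuse it in every iteration. The proof of Theorem 1 then gives correctness. The positions of these tiles depend only on the original weights and on random bits, because the weights of each subsystem are its Poisson counts.

*The cost.* Spread $X$, which is level 0, and each tile at a level $l<q$ over a square grid of $\Theta(p)$ processors. Keep the variables on the diagonal of the grid, and broadcast and sum along its rows and columns by binary trees. A pass at level $l$ then takes time $\tilde O(1+k_l^2/p)$, communication $\tilde O(1+k_l/\sqrt p)$ and $\tilde O(1)$ rounds. The same bounds cover checking a tile and handing its variables to the next grid.

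A solve at level $q$ takes time $\tilde O(k_q^2)$, communication $O(k_q)$ and $O(1)$ rounds.

There are $\tilde O(Ea_l^{-1/2-\mu})$ passes or solves at level $l$. Up to a factor $\tilde O(E)$, the totals are

$$\text{time:}\quad \frac{n^2}p\sum_{l<q}a_l^{3/2-\mu}+n^2a_q^{3/2-\mu}=O(n^2/p),$$

$$\text{communication:}\quad \frac n{\sqrt p}\sum_{l<q}a_l^{1/2-\mu}+na_q^{1/2-\mu}=O(n/p^{1/3}),$$

$$\text{rounds:}\quad a_q^{-1/2-\mu}\le r\,p^{(1+2\mu)/(3-6\mu)}\le r\,p^{1/3+\nu}.$$

Here we used $a_q^{3/2-\mu}\le(a_q^{1/2-\mu})^3\le1/p$. The additive constants in the cost of a pass are absorbed by the terms for level $q$. Finally, the storage per processor is bounded by the time of one outer iteration, which is $\tilde O(n^2/p)$. ∎

### B.2 Lower Bounds

**Proof of Theorem 4.** Put $D=\lceil8\max(k,\kappa^{1/3})\rceil$ and $\sigma=\sqrt{\kappa/(4D)}$. Then $\sigma=\Theta(\min(\sqrt{\kappa/k},\kappa^{1/3}))$ and $\sigma\le D/2$. There is nothing to prove if $\sigma<1$. Otherwise let $K$ be the largest odd integer not exceeding $\sigma$.

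*The instance.* Choose disjoint uniformly random groups $V_0,\dots,V_K$. Each even group has $a=\lfloor m/D\rfloor$ examples, and each odd group has $b=\lfloor d/D\rfloor$ features. Together they use at most half of the examples and half of the features.

Let $u_l$ be the unit vector proportional to the indicator of $V_l$, and set

$$M=\sigma\sum_{l=0}^{K-1}\big(u_{l+1}u_l^\top-u_lu_{l+1}^\top\big),\qquad \psi(z)=\tfrac12\|z\|^2-\langle u_0,z\rangle.$$

This is ridge regression with labels supported on $V_0$, and $G_0=1/2$. The squared row norms of $A$ are at most $2\sigma^2/a\le\kappa/m$. Likewise, the squared column norms are at most $\kappa/d$.

The solution is $z^*=\sum_lt_lu_l$, where $t_{K+1}=0$ and

$$t_0+\sigma t_1=1,\qquad t_{l-1}=t_{l+1}+t_l/\sigma\quad(1\le l\le K).$$

Backward induction gives $0<t_l\le(1+1/\sigma)^Kt_K\le e\,t_K$ for $l\le K$. Hence $t_K\ge1/(2e\sigma)$, and $t_K^2\ge D/(e^2\kappa)>1/\kappa$. The group $V_K$ consists of features. By strong convexity, any $w$ that vanishes on $V_K$ has

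$$P(w)-\min P\ge t_K^2/2>G_0/\kappa.$$

*The progress per round.* Fix a footprint and condition on $V_0,\dots,V_{2l-1}$. A given example lies in $V_{2l}$ with probability at most $2/D$. Independently, a given feature lies in $V_{2l+1}$ with probability at most $2/D$. So the footprint meets the block $V_{2l}\times V_{2l+1}$ with probability at most

$$\max(4k^2/D^2,\ 2k/D)\le1/4.$$

Let $s=\lceil\log_4(4QK)\rceil$. By a union bound, with probability at least $3/4$ no footprint meets $s$ consecutive blocks of this kind. In that case no path within one footprint advances by $2s$ groups. The highest group meeting $Z_t$ then rises by at most $2s$ per round.

Since $Z_0=V_0$, the method fails with probability at least $3/4$ unless $2sT\ge K$. ∎

**Proof of Theorem 5.** We use concentration of Haar measure [15, Theorem 5.17] in the following form. There is an absolute constant $c>0$ with this property: if $D\ge3$, $U$ is uniform on $SO(D)$, and $F$ is 1-Lipschitz in the Frobenius norm, then

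$$\mathbb E\exp\big(cD\,(F(U)-\mathbb EF(U))^2\big)\le2. \tag{9}$$

Put $K=T+2$, $D=\lfloor\kappa/(18K^3)\rfloor$ and $q=\lceil\sqrt{C+1}\rceil$. We may assume $D\ge\max(3,q)$, since otherwise the conclusion already holds.

*The instance.* Let $U_1,\dots,U_K$ be independent and uniform on $SO(D)$. Fix a unit vector $v_0$, and put $v_l=U_lv_{l-1}$. With variables $w_1,\dots,w_K\in\mathbb R^D$ and the constant $w_0=v_0$, let

$$P(w)=\frac12\sum_{l=1}^K\|w_l\|^2+\frac{9K^2}2\sum_{l=1}^K\|w_l-U_lw_{l-1}\|^2.$$

Pad the data with zero rows and columns. This is ridge regression with $\|A\|_F^2\le18K^3D\le\kappa$ and $G_0=9K^2/2$. One processor holds the loss terms with odd $l$, and the other holds those with even $l$. By averaging, we may fix the randomness of the protocol.

The choice $w_l=v_l$ shows that $\min P\le K/2$. A successful output therefore has $P(w)\le K$. For every $l$, Cauchy–Schwarz then gives

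$$\|w_l-v_l\|\le\sum_{j\le l}\|w_j-U_jw_{j-1}\|\le\sqrt{2/9}<1/2. \tag{10}$$

*The potential.* Let $Y_l$ consist of $v_1,\dots,v_{l-1}$ and the messages of the first $l-1$ rounds. Messages after round $T$ are empty. The items of $Y_l$ can be listed so that each is a function of the earlier items and one processor's input. Hence the two inputs are independent given $Y_l$.

Let $\Pi_H$ denote projection onto a subspace $H$, and define

$$\rho_l^2=\mathbb E\max_{\dim H=q}\mathbb E\big[\|\Pi_Hv_l\|^2\mid Y_l\big].$$

Then $\rho_1=\sqrt{q/D}$. We claim that

$$\rho_{l+1}\le\rho_l+O(\sqrt{q/D}). \tag{11}$$

To prove this, write $U=U_{l+1}$. Let $Y$ consist of $Y_l$ and the round-$l$ message of the owner of $U$. Let $R$ consist of $v_l$ and the round-$l$ message of the other processor. Thus $Y_{l+1}=(Y,R)$. Let $H(Y,R)$ be a maximizing subspace in the definition of $\rho_{l+1}$.

Given $Y$, the variable $R$ is independent of $U$, and $v_l$ has the same law as it has given $Y_l$. The matrix $U$ is independent of $v_1,\dots,v_{l-1}$, and $Y$ contains at most $C$ further bits. So the mutual information satisfies $I(U;Y)\le C$.

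Given $Y$, draw $q$ copies $R^1,\dots,R^q$ of $R$, independent of each other and of $U$. Let $v^i$ be the vector in $R^i$, and put $H^i=H(Y,R^i)$. Let $r^i$ be the component of $v^i$ orthogonal to $v^1,\dots,v^{i-1}$. These earlier vectors span fewer than $q$ dimensions and are conditionally independent of $v^i$. Therefore

$$\mathbb E\|v^i-r^i\|^2\le\rho_l^2.$$

Put $Z=(Y,R^1,\dots,R^q)$ and

$$F_Z(U)=\Big(\sum_{i=1}^q\|\Pi_{H^i}Ur^i\|^2\Big)^{1/2}.$$

The $r^i$ are orthogonal and have norm at most 1, so $F_Z$ is 1-Lipschitz. Its mean $\bar F_Z$ under Haar measure is at most $q/\sqrt D$. Also $I(U;Z)=I(U;Y)\le C$. The Donsker–Varadhan inequality and (9) give

$$cD\;\mathbb E\big(F_Z(U)-\bar F_Z\big)^2\le I(U;Z)+\ln2\le q^2.$$

Thus $\mathbb EF_Z(U)^2=O(q^2/D)$. Each triple $(Y,R^i,U)$ has the law of $(Y,R,U)$. By Minkowski's inequality,

$$\rho_{l+1}=\Big(\frac1q\sum_i\mathbb E\|\Pi_{H^i}Uv^i\|^2\Big)^{1/2}\le\rho_l+\Big(\frac1q\,\mathbb EF_Z(U)^2\Big)^{1/2},$$

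which proves (11).

*Conclusion.* Choose $l\in\{T+1,T+2\}$ such that the processor producing the output does not own $U_l$. Given $Y_l$, the vectors $w_l$ and $v_l$ are independent.

By (10), on success the projection of $v_l$ onto the line through $w_l$ has squared norm at least $3/4$. Success has probability at least $1/2$, so $\rho_l^2\ge3/8$. On the other hand, (11) gives $\rho_l=O(K\sqrt{q/D})$. Hence $q=\Omega(D/K^2)$, and

$$C+1=\Omega(D^2/K^4)=\Omega(\kappa^2/T^{10}).\qquad∎$$
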